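# Accuracy Beyond the Quantization Level: Sharp Optimality Gaps of Log-Quantized Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes that exchange rounded values cannot distinguish states in the same quantization cell. One therefore expects quantized gradient tracking to have a limiting error of the order of the quantization level $\rho$. We show that log-scale quantization does much better, provided that no coordinate starts close to its optimal value. For the continuous-time dynamics over switching weight-balanced networks with a small step size, the worst-case limiting error is $\Theta(\rho^2)$ in dimension one and $\Theta(\rho^{3/2})$ in every higher dimension. It is $O(\rho^2)$ for almost every quadratic problem, whereas the worst case for uniform quantization is $\Theta(\rho)$. We also find the sharp dependence on the ratio of step size to network connectivity. If each node rounds its own descent direction as well, the error tends to zero with the step size while the quantizer stays fixed. The mechanism is that the nodes resynchronize whenever their average passes a quantization threshold.

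**Note to Practitioners.** A distributed method can compute more digits than its messages carry. On a typical problem, log-quantized gradient tracking with a small step size returns about twice as many significant digits as it transmits. It needs no dithering, adaptive scaling, or stored copies of the neighbours' states. The price is a longer run. Starting very near the solution can make the final answer worse, and rounding the local descent direction can make it better. For sampled implementations, the guarantees apply in the limit of fast sampling.

## I. Introduction

Learning from distributed data requires nodes to minimize a sum of private costs while exchanging messages of limited precision. In gradient tracking [3], each node shares a state and an estimate of the average gradient, called its tracker. Doostmohammadian, Qureshi, Khalesi, Rabiee and Khan [1] pass both through a fixed log-scale quantizer; see also [2]. Their experiments show a smaller optimality gap than under uniform quantization, and a smaller gap on structured networks. Both papers also assert exact convergence, which fails in general (Example 1 below). This leaves the observed advantage unexplained. Near an optimizer of unit size, the two quantizers have cells of comparable width. *Can the log-quantized method be more accurate than the cells through which it communicates, and by how much?*

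The guarantees we know for fixed deterministic rounding of states stop at the cell width. Quantized consensus reaches agreement up to one cell [4], [5], and the bounds for logarithmic quantizers are governed by the sector width [6]. The optimization bounds in [7], [8] contain a residual set by the quantization level. In particular, the recent method of [8] has cost residual $O(\rho^2)$, which corresponds to distance $O(\rho)$. Higher or exact accuracy is known with additional mechanisms: shrinking quantizers [9], [10], compression of differences [11], unbiased random rounding [12], or feedback of rounding errors [13]. We use none of these.

Let $\varepsilon$ be the ratio of the step size to the connectivity, and let $p$ be the dimension. This paper makes three contributions.

(i) We determine the worst-case limiting distance to the optimizer from a cold start (Assumption 3). The upper bounds hold for any number of nodes, and the matching examples for any even number.

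| Quantizer | Dimension | Worst-case limiting error |
|---|---|---|
| uniform | $p\ge1$ | $\Theta(\rho)$ |
| log-scale | $p=1$ | $\Theta(\rho^2+\rho\varepsilon)$ |
| log-scale | $p\ge2$ | $\Theta(\min\{\rho,\ \rho^{3/2}+\varepsilon\})$ |

For small step sizes, the corresponding gaps in cost have orders $\rho^2$, $\rho^4$ and $\rho^3$.

(ii) We show that the scalar bound holds in every dimension for each fixed problem satisfying a regularity condition.

(iii) We give a variant, with the same variables and the same type of messages, whose error tends to zero with the step size at fixed $\rho$.

The closest precursor of our argument is due to Frasca [5, Cor. 3]. He shows that unforced quantized consensus reaches exact agreement in the exceptional case where the conserved average lies on a threshold. In optimization the average moves, so this case occurs repeatedly. We quantify its effect under inputs and then bound the disagreement created after the last crossing.

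Section II states the problem. Section III gives the algorithm and proves the upper bounds. Section IV constructs the matching examples, and Section V concludes.

## II. Assumptions, Terminology, and Problem Statement

A network of $n\ge2$ nodes seeks the minimizer $x^*$ of
$$F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^p.\tag{1}$$
Subscripts denote nodes, superscripts denote coordinates, and a bar denotes the average over nodes. Thus $x^k=(x_1^k,\dots,x_n^k)$ has average $\bar x^k$.

With $[\cdot]$ denoting rounding to the nearest integer and $0<\rho\le1/2$, the two quantizers are
$$q_l(z)=\operatorname{sgn}(z)\exp\Big(\rho\Big[\frac{\log|z|}{\rho}\Big]\Big),\qquad q_u(z)=\rho\Big[\frac z\rho\Big],\tag{2}$$
where $q_l(0)=0$. They act coordinatewise. For either quantizer let $Q(z)$ be the closed interval from $q(z-)$ to $q(z+)$. This relation is monotone: if $z<z'$, $v\in Q(z)$ and $v'\in Q(z')$, then $v\le v'$. Moreover,
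$$|v-z|\le\rho|z|\quad\text{for }q_l,\qquad |v-z|\le\rho/2\quad\text{for }q_u.\tag{3}$$

The *thresholds* of $q_l$ form the closed set $\mathcal T=\{0\}\cup\{\pm e^{\rho(m+1/2)}:m\in\mathbb Z\}$. Its *cells* are the components of $\mathbb R\setminus\mathcal T$. A cell containing $z$ has length at most $2\rho|z|$.

Fix $M\ge1$ and put $\mu=1/M$.

**Assumption 1.** The weights $a_{ij}(t),b_{ij}(t)\ge0$ are measurable and bounded. At every time they are weight-balanced (WB), meaning $\sum_ja_{ij}=\sum_ja_{ji}$ and likewise for $b$. For some $\lambda>0$, every nonempty proper set $\mathcal S$ of nodes satisfies $\sum_{i\in\mathcal S,j\notin\mathcal S}a_{ij}(t)\ge\lambda$, and likewise for $b$.

Half of any lower bound on the algebraic connectivity of the symmetrized graphs is a valid $\lambda$. The switching may be arbitrarily fast.

**Assumption 2.** Each $\nabla f_i$ is $M$-Lipschitz. The function $x\mapsto\frac1n\sum_if_i(x+z_i)$ is $\mu$-strongly convex whenever all $\|z_i\|\le1/M$. The vectors $x^*$, $x_i(0)$ and $\nabla f_i(x_i(0))$ have norm at most $M$.

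The local costs may be nonconvex. The convexity condition holds for some $M$ if $F$ is strongly convex and the local Hessians are uniformly continuous.

**Assumption 3 (cold start).** For every coordinate $k$, $|\bar x^k(0)-x^{*k}|\ge1/M$.

The nodes need not start in agreement. For a step size $\alpha>0$, set
$$\varepsilon=\alpha/\lambda.$$
The letters $c,C$ denote positive constants that depend only on $n,p,M$ and may change between occurrences. Throughout, $\rho$ and $\varepsilon$ are below a sufficiently small constant of this kind. No relation between them is assumed unless stated.

### A. Effect of Cells and Thresholds

Inside a cell, the links give no information about disagreement.

**Example 1.** Let $a=\rho/8$, $f_1(x)=\frac14(x-1+a)^2$ and $f_2(x)=\frac34(x-1-a)^2$. Start the nodes at their own minimizers $1-a$ and $1+a$. Both gradients vanish and $q_l$ rounds both states to $1$, so gradient tracking does not move. However, $x^*=1+a/2$. The error has order $\rho$ for every step size. Hence exact convergence, as stated in [1, Thm. 2] and [2, Thm. 1], does not hold, and Assumption 3 cannot be omitted below.

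Across a threshold, the links are as effective as unquantized links, up to a constant. For $q_l$,
$$z<\theta<z',\quad\theta\in\mathcal T,\quad v\in Q(z),\quad v'\in Q(z')\quad\Longrightarrow\quad z'-z\le5(v'-v).\tag{4}$$
If $z\le0\le z'$, this follows from $v'-v\ge e^{-\rho/2}(z'-z)$. If $z>0$, then $v'\ge e^\rho v$, so $v'-v\ge\rho v'/2$, while
$$z'-z\le e^{\rho/2}v'-e^{-\rho/2}v\le v'-v+2\rho v'.$$
The negative case is symmetric.

## III. Quantized Gradient Tracking: Algorithm and Main Results

### A. Algorithm

Node $i$ holds a state $x_i$ and a tracker $y_i$. It sends messages $v_i^k\in Q(x_i^k)$ and $w_i^k\in Q(y_i^k)$, and follows
$$\dot x_i=\sum_ja_{ij}(v_j-v_i)-\alpha u_i,\tag{5}$$
$$\dot y_i=\sum_jb_{ij}(w_j-w_i)+\frac d{dt}\nabla f_i(x_i),\qquad y_i(0)=\nabla f_i(x_i(0)).\tag{6}$$
The *plain step* $u_i=y_i$ gives the dynamics of [1]. For $q_l$ we also study the *rounded step* $u_i=w_i$.

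We use the standard initialization of [3], which together with the WB condition gives $\bar y=\frac1n\sum_i\nabla f_i(x_i)$. The choice $y_i(0)=0$ in [1] would add a constant bias to this identity.

A *solution* consists of locally absolutely continuous $x,y$ and measurable $v,w$ satisfying these relations almost everywhere. This includes all Krasovskii solutions, the notion used in [4], [5]. In the variables $x_i$ and $y_i-\nabla f_i(x_i)$, the system is a differential inclusion that is measurable in time and upper semicontinuous in the state, with compact convex values and linear growth. Solutions therefore exist for all time [15]. Our upper bounds apply to every solution.

The sampled algorithm with period $\eta$ is
$$x_i[l+1]=x_i[l]+\eta\sum_ja_{ij}(l\eta)\big(q(x_j[l])-q(x_i[l])\big)-\eta\alpha u_i[l],$$
$$y_i[l+1]=y_i[l]+\eta\sum_jb_{ij}(l\eta)\big(q(y_j[l])-q(y_i[l])\big)+\nabla f_i(x_i[l+1])-\nabla f_i(x_i[l]).$$

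### B. Proof of Convergence

The theorems and the corollary are stated in the original time. In the lemmas, the proofs of the theorems, and Section IV, time is multiplied by $\alpha$. The step size is then $1$, and every cut has weight at least $1/\varepsilon$. Differential inequalities hold almost everywhere.

We measure the disagreement of $z\in\mathbb R^n$ by the seminorm
$$G(z)=\sum_{i<j}|z_i-z_j|.$$
For vector states we put $G(x)=\sum_kG(x^k)$, so that $\|x_i-\bar x\|\le G(x)$. The first lemma uses sums of sorted states, an idea of Hendrickx and Tsitsiklis [14].

**Lemma 1.** *Let $\dot z_i=\sum_ja_{ij}(v_j-v_i)+r_i$ with $v_i\in Q(z_i)$, and put $D=\sum_{i,j}a_{ij}|v_i-v_j|$. Then*
$$\frac d{dt}G(z)\le-D+G(r),\qquad G(v)\le n^2\varepsilon D.$$

*Proof.* Fix a time at which the equation holds and $G(z)$ is differentiable. By monotonicity, label the nodes so that both $z$ and $v$ are nonincreasing in the index. The linear form $\ell(\zeta)=\sum_{i<j}(\zeta_i-\zeta_j)$ is at most $G(\zeta)$, with equality at the current state. Hence $\frac d{dt}G(z)=\ell(\dot z)$.

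Put $\phi=\dot z-r$ and $c_m=\sum_{i\le m<j}a_{ij}=\sum_{i\le m<j}a_{ji}$. The WB condition gives $\sum_i\phi_i=0$ and
$$\sum_{i\le m}\phi_i=\sum_{i\le m<j}(a_{ij}v_j-a_{ji}v_i)\le-c_m(v_m-v_{m+1}).$$
Therefore
$$\ell(\phi)=2\sum_{m<n}\sum_{i\le m}\phi_i\le-2\sum_{m<n}c_m(v_m-v_{m+1})=-D.$$
Also $\ell(r)\le G(r)$. Finally, $c_m\ge1/\varepsilon$ gives $D\ge2(v_1-v_n)/\varepsilon$. ∎

**Lemma 2 (thresholds synchronize).** *In Lemma 1, let $q=q_l$ and $|r_i|\le U$ on $[T,\tau]$. If $\bar z(\tau)\in\mathcal T$, then*
$$G(z(\tau))\le C\varepsilon U+e^{-c(\tau-T)/\varepsilon}G(z(T)).$$

*Proof.* Put $\theta=\bar z(\tau)$, and say that $z$ *straddles* if $\min_iz_i<\theta<\max_iz_i$. We may assume $G(z(\tau))>0$, so $z(\tau)$ straddles. Let $s\ge T$ be the smallest time such that $z$ straddles throughout $(s,\tau]$.

On this interval, (4) and Lemma 1 give $\frac d{dt}G(z)\le-cG(z)/\varepsilon+CU$. Hence
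$$G(z(\tau))\le C\varepsilon U+e^{-c(\tau-s)/\varepsilon}G(z(s)).$$
If $s=T$, we are done. Otherwise $z(s)$ does not straddle, so
$$\sum_i|z_i(s)-\theta|=n|\bar z(s)-\theta|\le nU(\tau-s).$$
Thus $G(z(s))\le n^2U(\tau-s)$, and $te^{-ct/\varepsilon}\le\varepsilon/c$ finishes the proof. ∎

Note that this bound does not involve $\rho$.

Return to (5)–(6), and write
$$E=\|\bar x-x^*\|,\qquad g=\|\bar y\|,\qquad X=G(x),\qquad Y=G(y).$$
Let $D_x$ and $D_y$ be the quantities $D$ of Lemma 1 for (5) and (6), summed over coordinates. We have $\dot{\bar x}=-\bar u$ and
$$\|\bar y-\nabla F(\bar x)\|\le MX,\qquad g\le M(E+X),\qquad\|u_i-y_i\|\le\rho(g+Y).\tag{7}$$
Since $\|\dot x_i\|\le D_x+2(g+Y)$, Lemma 1 gives $\dot Y\le-D_y+C_1(D_x+g+Y)$. Define
$$Z=Y+(C_1+1)X,\qquad V=E+Z.$$
Then $g+\|u_i\|\le CV$, and
$$\dot X\le-D_x+G(u),\qquad\dot Z\le-D_x-D_y+C(g+Y).\tag{8}$$

**Lemma 3 (accuracy of one cell).** *Under Assumptions 1 and 2, for either quantizer,*
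$$Z(t)\le C\big(e^{-ct/\varepsilon}+\rho+(\rho+\varepsilon)E(t)\big),\tag{9}$$
$$V(t)\le C(e^{-\mu t/2}+\rho).\tag{10}$$

*Proof.* By (3) and Lemma 1, $Z\le C\varepsilon(D_x+D_y)+C\rho(1+E+Z)$. Put $S=\rho+(\rho+\varepsilon)E$. For small $\rho,\varepsilon$, (8) yields
$$\varepsilon\dot Z\le-2c_1Z+C_2S.$$
Also $|\dot S|\le C(\rho+\varepsilon)V\le C(S+Z)$. Thus $N=Z-(2C_2/c_1)S$ satisfies
$$\varepsilon\dot N\le-c_1Z+2C_2S=-c_1N,$$
which proves (9). Next, (7) gives
$$\|\dot{\bar x}+\nabla F(\bar x)\|\le C(Z+\rho E).\tag{11}$$
Strong convexity and (9) imply $\dot E\le-\mu E/2+C(\rho+e^{-ct/\varepsilon})$. Integrating and using (9) again gives (10). ∎

In particular $\|\dot{\bar x}\|\le C$. Fix a constant $t_0>0$ such that $\|\bar x(t)-\bar x(0)\|\le1/(2M)$ on $[0,t_0]$. Lemmas 4–6 concern $q_l$ under Assumptions 1 and 2.

**Lemma 4 (finite length).** *Every $x_i$ converges. For $t\ge s\ge t_0$,*
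$$\int_s^\infty(g+D_x+D_y)\le CV(s),\tag{12}$$
$$E(t)\le e^{-\mu(t-s)/2}E(s)+C\sup_{[s,t]}X+C\varepsilon V(s).\tag{13}$$

*Proof.* The relative error bound in (3) gives $G(y^k)\le G(w^k)+C\rho(|\bar y^k|+G(y^k))$. With Lemma 1, this yields
$$G(w^k)\le C\varepsilon D_y,\qquad G(y^k)\le C(\varepsilon D_y+\rho|\bar y^k|).\tag{14}$$
Put $R=\varepsilon D_y+\rho g$. Then $Y$, $G(u)$ and $\|u_i-\bar y\|$ are at most $CR$.

For $t\ge t_0$, Lemma 3 gives $X\le1/M$. Hence Assumption 2 applies to $\Phi(\cdot)=\frac1n\sum_if_i(\cdot+x_i(t)-\bar x(t))$. As $\sigma\downarrow0$,
$$\big\|\bar y(t+\sigma)-\nabla\Phi(\bar x(t)-\sigma\bar y(t))\big\|\le\sigma M\max_i\|\dot x_i(t)+\bar y(t)\|+o(\sigma).$$
Here $\nabla\Phi(\bar x(t))=\bar y(t)$ and $\|\dot x_i+\bar y\|\le D_x+CR$. Strong convexity of $\Phi$ gives the first inequality below, and (8) gives the others:
$$\dot g\le-\mu g+C_3(D_x+R),\qquad\dot X\le-D_x+C_3R,\qquad\dot Z\le-D_x-D_y+C_3(g+R).$$
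Consequently $W=g+C_3X+\mu Z/(2C_3)$ satisfies
$$\dot W\le-\frac\mu2g-\frac\mu{2C_3}(D_x+D_y)+CR\le-c(g+D_x+D_y).$$
Since $0\le W\le CV$, (12) follows. Thus $\dot x_i$ is integrable and $x_i$ converges.

Finally, $\|\dot{\bar x}+\nabla F(\bar x)\|\le MX+CR$ and (7) give $\dot E\le-\mu E/2+CX+C\varepsilon D_y$. Integrating and using (12) proves (13). ∎

**Lemma 5 (disagreement after a crossing).** *Suppose $V\le U$ on $[T,\infty)$, and $\bar x^k(\tau)\in\mathcal T$ for some $\tau>T$ with $\tau\ge t_0$. Then, for $t\ge\tau$,*
$$G(x^k(t))\le C\varepsilon U\Big(1+\frac1{\tau-T}\Big)+C\rho\int_\tau^t|\bar y^k|.$$
*For the rounded step, the last term can be omitted.*

*Proof.* Lemma 2 with $r=-u^k$ bounds $G(x^k(\tau))$ by the first term. By Lemma 1, the subsequent increase is at most $\int_\tau^tG(u^k)$. Apply (14) and (12). ∎

For the plain step, the last integral is the length of the path of $\bar x^k$. A coordinate may oscillate inside its cell, so this length can exceed the cell width. We bound it by an interpolation argument in the manner of Landau's inequality [16].

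**Lemma 6 (path length inside a cell).** *Consider the plain step with $\varepsilon\le\rho$. If $\tau\ge t_0$ and $\bar x^k$ stays in one cell during $(\tau,t)$, then $\int_\tau^t|\bar y^k|\le C\sqrt\rho$.*

*Proof.* After $t_0$, Lemma 3 gives $X\le C\rho$. Hence $\phi=\partial_kF(\bar x)$ satisfies $|\bar y^k-\phi|\le C\rho$ and $|\dot\phi|\le CV$.

Let $j_0=\lceil(2/\mu)\log(1/\rho)\rceil$. For an integer $0\le j<j_0$, put $L_j=e^{-\mu j/2}\ge\rho$. By (10), $|\dot\phi|\le CL_j$ on $I_j=[j,j+1]\cap[\tau,t]$.

On any subinterval $I$ of $I_j$, the displacement $|\int_I\bar y^k|$ is at most the cell width, which is at most $C\rho$. Therefore
$$\int_I|\bar y^k|\le C\rho+\Big|\int_I\phi\Big|+CL_j|I|^2\le C(\rho+L_j|I|^2).$$
Dividing $I_j$ into $\lceil\sqrt{L_j/\rho}\rceil$ equal parts gives $\int_{I_j}|\bar y^k|\le C\sqrt{\rho L_j}$. These bounds sum to at most $C\sqrt\rho$. By (12), times after $j_0$ contribute at most $CV(j_0)\le C\rho$. ∎

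**Theorem 1.** *Let Assumptions 1–3 hold, and let $\rho,\varepsilon$ be sufficiently small. Every solution of (5)–(6) satisfies*
$$\max_i\|x_i(t)-x^*\|\le C\big(e^{-\mu\alpha t/2}+\mathcal B\big)\qquad(t\ge0),\tag{15}$$
*where*

- *$\mathcal B=\rho$ for $q_u$ with the plain step;*
- *$\mathcal B=\min\{\rho,\rho^{3/2}+\varepsilon\}$ for $q_l$ with the plain step;*
- *$\mathcal B=\min\{\rho,\varepsilon\}$ for $q_l$ with the rounded step.*

*Proof.* Lemma 3 gives (15) with $\mathcal B=\rho$ in all cases. It remains to treat $q_l$ with $\varepsilon\le\rho$.

By (10), there is a constant $t_1>t_0$ with $E(t_1)\le1/(4M)$. By Assumption 3, each $\bar x^k$ moves by at least $1/(4M)$ between $t_0$ and $t_1$. This exceeds the width of any cell it visits, so it meets $\mathcal T$.

Fix $t\ge t_1$, and let $\tau\in[t_0,t]$ be the last time at which $\bar x^k\in\mathcal T$. Apply Lemma 5 with $T=0$ and $U=C$. For the rounded step it gives $G(x^k(t))\le C\varepsilon$. For the plain step, together with Lemma 6, it gives $G(x^k(t))\le C(\varepsilon+\rho^{3/2})$.

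Sum over $k$ and use (13) with $s=t_1$. For $t\le t_1$, (15) follows from $V\le C$. ∎

The exponent $3/2$ is caused by a coordinate that enters its last cell long before the others. The following condition excludes this. Call the pair $(F,\bar x(0))$ *regular* if:

- $H=\nabla^2F(x^*)$ exists, and its smallest eigenvalue is simple;
- the gradient flow $\chi$ of $F$ from $\bar x(0)$ satisfies $(\chi(t)-x^*)/\|\chi(t)-x^*\|\to\xi$, where $\xi$ is an eigenvector for that eigenvalue;
- $\xi$ has no zero entry.

Diagonalizing $H$ shows that Lebesgue-almost every pair of a strongly convex quadratic and a starting point is regular.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $q=q_l$ and $p=1$. Then (15) holds with*
$$\mathcal B=\rho^2+\rho\varepsilon\quad\text{for the plain step},\qquad\mathcal B=\rho\varepsilon\quad\text{for the rounded step}.$$
*The same holds for $p\ge2$ if $(F,\bar x(0))$ is regular. In that case, $C$ and the required smallness of $\rho,\varepsilon$ may also depend on this pair.*

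*Proof.* We find a crossing in every coordinate after the whole state is within $O(\rho)$ of the optimum.

*Step 1: the final approach.* By (9) and (11), $\dot E\ge-C_4(E+\rho)-Ce^{-ct/\varepsilon}$. Since $E(0)\ge1/M$, for small $\varepsilon$ we obtain
$$E(t)+\rho\ge e^{-C_4t}/(2M).\tag{16}$$
Thus $e^{-ct/\varepsilon}\le C\varepsilon(E+\rho)$ for $t\ge t_0$. Substituting in (9) and (11) gives
$$Z+\|\dot{\bar x}+\nabla F(\bar x)\|\le C\big(\rho+(\rho+\varepsilon)E\big)\qquad(t\ge t_0).\tag{17}$$
Hence there is a constant $K_0\ge1$ such that $-CE\le\dot E\le-\mu E/2$ whenever $t\ge t_0$ and $E\ge K_0\rho$.

Take a constant $K>K_0$, to be fixed below. Let $T<T'<t_1$ be the first times at which $E$ equals $2K\rho$, $K\rho$ and $K_0\rho$. For small $\rho$ we have $T>t_0$, and
$$T'-T\ge c,\qquad V\le CK\rho\ \text{ on }[T,\infty),\qquad\rho\le Ce^{-\mu t_1/2}.\tag{18}$$

*Step 2: all coordinates are still moving.* We claim that, for all large $K$ and some $\gamma>0$ independent of $K$,
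$$|\bar x^k(T')-x^{*k}|\ge\gamma K\rho\quad\text{for every }k.\tag{19}$$
For $p=1$, take $\gamma=1$.

In the regular case take $\gamma=\frac13\min_k|\xi^k|$, and write $\bar x-x^*=\sigma\xi+\nu$ with $\nu\perp\xi$. In the cone $\|\nu\|\le\gamma\sigma$, each coordinate has absolute value at least $2\gamma\sigma\ge\gamma E$. It suffices to show that $\bar x(T')-x^*$ lies in this cone.

Write $\dot{\bar x}=-H(\bar x-x^*)+r$. Given $\delta_0>0$, (17) shows that $\|r\|\le\delta_0E$ whenever $t\ge t_0$ and $K\rho\le E\le E_0$, provided $K$ is large and $E_0,\rho,\varepsilon$ are small. Let $\kappa_1<\kappa_2$ be the two smallest eigenvalues of $H$. Where also $\gamma\sigma\le\|\nu\|\le2\gamma\sigma$, we have $E\le2\sigma$ and
$$\frac d{dt}(\|\nu\|-\gamma\sigma)\le-(\kappa_2-\kappa_1)\gamma\sigma+4\delta_0\sigma.$$
This is negative for small $\delta_0$. So the trajectory cannot leave the cone while $K\rho\le E\le E_0$.

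Choose a fixed $t_2\ge t_0$ such that $\chi(t_2)-x^*$ is interior to the cone and has norm below $E_0$. Convexity of $F$ and (9)–(11) give
$$\|\bar x(t_2)-\chi(t_2)\|\le C(1+t_2)(\rho+\varepsilon).$$
For small $\rho,\varepsilon$, the vector $\bar x(t_2)-x^*$ therefore has the same two properties, and $t_2<T'$ by (16). Since $E$ decreases on $[t_2,T']$, (19) follows.

*Step 3: a late crossing.* During $[T',t_1]$, each $\bar x^k$ moves by at least $(\gamma K-K_0)\rho$. Fix $K$ so large that this exceeds the cell width. Each coordinate then meets $\mathcal T$ at some $\tau\in[T',t_1]$.

Apply Lemma 5 with $U=CK\rho$. By (12), $\int_\tau^\infty|\bar y^k|\le CK\rho$. It follows that $X\le C\mathcal B$ after $t_1$. Now (13) with $s=t_1$ and (18) prove (15) for $t\ge t_1$. For earlier times use (10) and (18). ∎

**Corollary 1.** *Fix an instance covered by Theorem 1 or 2, with piecewise continuous weights. For every $t\ge0$, the sampled algorithm satisfies*
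$$\limsup_{\eta\to0}\max_i\big\|x_i[\lfloor t/\eta\rfloor]-x^*\big\|\le C(e^{-\mu\alpha t/2}+\mathcal B).$$

*Proof.* The algorithm is Euler's scheme in the variables $x_i$ and $y_i-\nabla f_i(x_i)$. By linear growth, its interpolants are uniformly bounded and uniformly Lipschitz on bounded intervals. Any sequence $\eta\to0$ has a subsequence along which they converge locally uniformly and the messages converge locally weak-*. The limiting messages lie in $Q$ of the limiting variables, because $Q$ is locally bounded with closed graph and interval values. The sampled weights converge locally in $L^1$. The limit is therefore a solution, and (15) applies. ∎

### C. Discussions

**Remark 1.** The advantage of log-scale quantization comes from the tracker messages, through (14). For the state messages we used only monotonicity, rounding errors and cell widths of order $\rho$ on bounded sets, and (4). Uniform quantization has these properties with its own thresholds. The log-scale bounds thus remain valid if states are rounded uniformly and trackers logarithmically. Equal levels $\rho$ do not mean equal bit rates, since a log-scale message also carries an exponent.

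**Remark 2.** Under the plain step, trackers in the same cell drive the states at different speeds, and the links cannot detect this. This is the term $\rho|\bar y^k|$ in (14). The rounded step removes it. For any fixed sufficiently small $\rho$, an accuracy $\delta$ is then reached with $\alpha=c\lambda\delta$ in time $O(\lambda^{-1}\delta^{-1}\log(1/\delta))$.

**Remark 3.** For fixed $n$, the network enters the bounds only through $\varepsilon$. In Theorem 2, better connectivity reduces the plain-step bound until $\varepsilon$ has order $\rho$, after which quantization dominates. This is consistent with the comparison of networks in [1].

**Remark 4.** For $q_l$, the proof of Lemma 3 allows the additive term $\rho$ to be replaced by $\rho\|x^*\|$. Convergence is therefore exact when $x^*=0$, which is the case in the academic experiment of [1].

## IV. Academic Examples and Matching Lower Bounds

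**Theorem 3.** *Let $n$ be even and let $M$ be sufficiently large in terms of $p$. Consider the plain step in any of the following cases:*

- *$q_u$, with $p\ge1$ and $\mathcal B=\rho$;*
- *$q_l$, with $p=1$ and $\mathcal B=\rho^2+\rho\varepsilon$;*
- *$q_l$, with $p\ge2$ and $\mathcal B=\min\{\rho,\rho^{3/2}+\varepsilon\}$.*

*For all sufficiently small $\rho,\varepsilon$, there are an instance satisfying Assumptions 1–3 and a convergent solution with $\|\bar x(\infty)-x^*\|\ge c\mathcal B$. The instance has strongly convex local costs, a fixed undirected network, and a common initial state.*

The costs may depend on $\rho$ and $\varepsilon$, but $M$ does not. It suffices to use two nodes joined with weight $\lambda$, which is $1/\varepsilon$ in rescaled time. For even $n$, take $n/2$ copies of each node on the complete graph with weights $2\lambda/n$. To raise the dimension, add coordinates with cost $s^2/2$ and initial value $1$. In this section the constants are absolute, and the upper sign refers to node 1.

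The examples share one estimate. Write the trackers in one coordinate as $\bar y\pm h$, and let $\delta(z)=\operatorname{dist}(z,\mathcal T)$.

**Lemma 7.** *Let $\bar y$ be locally Lipschitz and integrable on a half-line, and let $d\ge0$ be integrable there. Let $h$ start at zero and satisfy*
$$\dot h=-(w_1-w_2)/\varepsilon-h+d,\qquad w_{1,2}\in Q(\bar y\pm h),\tag{20}$$
*with $q=q_l$. Then $h\ge0$ and $\dot h\le-h+d$, and $J=\int h$ satisfies*
$$\tfrac14\Big(\varepsilon\int d-2\rho\int|\bar y|\Big)\le J\le\varepsilon\int d+2\rho\int|\bar y|.\tag{21}$$
*Suppose also that $\bar y\in\mathcal T$ at the start of an interval on which $d\ge\frac12\max\{|\bar y|,|\dot{\bar y}|\}$. Then $h\ge\delta(\bar y)/4$ throughout that interval.*

*Proof.* Monotonicity gives $\dot h>0$ where $h<0$, so $h\ge0$. It gives $\dot h\le-h+d$ where $h>0$. The same inequality holds almost everywhere on $\{h=0\}$, where $\dot h=0$. Thus $h$ is integrable and tends to zero.

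Integrating (20) gives $\int(w_1-w_2)=\varepsilon(\int d-J)$. By (3), $|w_1-w_2-2h|\le2\rho(|\bar y|+h)$. These two relations imply (21).

For the last claim, suppose $h<\delta(\bar y)/4$. Both trackers then lie in one cell, so $w_1=w_2$. Also $h\le|\bar y|/4\le d/2$. Hence $\dot h\ge d/2\ge|\dot{\bar y}|/4$. Since $\delta$ is $1$-Lipschitz, $h-\delta(\bar y)/4$ cannot become negative. ∎

For any $\ell>0$, the interval $[\ell/2,\ell]$ contains at least $c/\rho$ cells of length at least $c\rho\ell$. Consequently, if $|\bar y|$ traverses it during a time interval $I$ with speed at most $\sigma$, then
$$\int_I\delta(\bar y)\,dt\ge\frac1\sigma\int_{\ell/2}^{\ell}\delta(z)\,dz\ge\frac{c\rho\ell^2}\sigma.\tag{22}$$

### A. Scalar Example

Let $a=\rho/8$ and
$$f_{1,2}(x)=\tfrac12(x-x^*)^2\mp\tfrac14\min\{x-x^*-a,0\}^2,\qquad x_i(0)=x^*+1.$$
Then $F(x)=\frac12(x-x^*)^2$. Both nodes follow $x_i=x^*+e^{-t}$ and $y_i=e^{-t}$ until $y_i=a$. Restart the clock there. Below $x^*+a$, the local curvatures are $H_1=1/2$ and $H_2=3/2$.

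*Uniform quantization.* Take $x^*=0$. The solution continues as
$$y_i=ae^{-H_it},\qquad x_i=a-\frac a{H_i}(1-e^{-H_it}),$$
because all these values round to zero. Thus $\bar x\to-a/3=-\rho/24$. This proves the first case of Theorem 3.

*Log-scale quantization.* Take $x^*=1$, and continue with a solution of
$$\dot x_i=-y_i,\qquad\dot y_{1,2}=\mp(w_1-w_2)/\varepsilon-H_{1,2}\,y_{1,2}.$$
The smaller tracker increases wherever it is negative, so both trackers stay nonnegative. We have $\dot{\bar y}=-\bar y+h/2$ with $|h|\le\bar y$, and $h$ satisfies (20) with $d=\bar y/2$. Lemma 7 gives $h\ge0$. Hence
$$-\bar y\le\dot{\bar y}\le-\bar y/2,\qquad a\le\int\bar y\le2a.$$
Both states stay in $[1-3a,1+a]$, which lies in the cell of $1$. The state coupling vanishes there, so this is a solution of (5)–(6).

The average tracker meets $\mathcal T$ before it falls to $a/2$. From then on the last claim of Lemma 7 applies. Using (22) with $\ell=a/2$ and $\sigma=a$ gives $J\ge c\rho a$. Also (21) gives $4J\ge\varepsilon a/2-4\rho a$. Together these imply
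$$J\ge ca(\rho+\varepsilon).$$
In the limit, $x_{1,2}=\bar x\mp J$ and $H_1(x_1-1)+H_2(x_2-1)=0$. Thus $|\bar x-1|=J/2$, which proves the second case.

### B. Planar Example

Here the second coordinate enters its last cell early and oscillates inside it while the first coordinate is still moving. We construct the trajectory first and the costs afterwards.

We use the Whitney–Glaeser extension theorem [17] in the following form. Let a function $\varphi$ and a vector field $\psi$ on a compact subset of $\mathbb R^2$ satisfy
$$\|\psi(x')-\psi(x)\|\le N\|x'-x\|,\qquad|\varphi(x')-\varphi(x)-\psi(x)^\top(x'-x)|\le N\|x'-x\|^2.$$
Then $\varphi$ extends to $\mathbb R^2$ with a $CN$-Lipschitz gradient that equals $\psi$ on the given set.

*The trajectory.* Let $\beta>0$ be a small absolute constant and $\omega=2\pi\lceil\rho^{-1/2}\rceil$. Define
$$m(t)=\begin{cases}\beta(1-t)^2,&0\le t\le1,\\ \beta\omega^{-2}(1-\cos\omega t),&1\le t\le2,\\ 0,&t\ge2.\end{cases}$$
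Then $m$ is continuously differentiable and $|\ddot m|\le2\beta$. Let $d=\beta\min\{1,\rho/\varepsilon\}$ on $[1,2]$, and $d=0$ elsewhere. Let $h=0$ on $[0,1]$, and let it solve (20) with $\bar y=-\dot m$ afterwards. Put
$$x_{1,2}=\Big(e^{-t},\,1+m\mp\int_0^th\Big),\qquad y_{1,2}=(e^{-t},\,-\dot m\pm h),$$
$$\Gamma_{1,2}=\Big(e^{-t},\,-\dot m\pm\int_0^t(d-h)\Big).$$

Since $\int_1^\infty|\dot m|\le\beta\sqrt\rho$, (21) gives $J\le C\beta\rho$. Also $0\le m\le\beta\rho$ after time $1$. For small $\beta$, both second coordinates therefore stay in the cell of $1$ after that time. Before it the nodes coincide, and their first coordinates always coincide. The state coupling can thus be taken to vanish throughout. Direct substitution shows that (5)–(6) hold, provided $\nabla f_i(x_i(t))=\Gamma_i(t)$.

*The costs.* Let
$$P_i(s,r)=\tfrac12s^2+\tfrac12H_i(r-1)^2,\qquad\psi_i=\Gamma_i-\nabla P_i(x_i).$$
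Lemma 7 gives $h\le\beta e^{2-t}$. Hence $\psi_i$ and the second coordinate of $x_i$ have time derivatives bounded by $C\beta e^{-t}$. They are therefore $C\beta$-Lipschitz functions of the first coordinate $s=e^{-t}\in[0,1]$.

Parametrize the closure of the path of node $i$ by $s$, and define on it $\varphi_i(x_i(s))=\int_0^s\psi_i^\top dx_i$. Then
$$\varphi_i(x_i(s'))-\varphi_i(x_i(s))-\psi_i(s)^\top\big(x_i(s')-x_i(s)\big)=\int_s^{s'}(\psi_i-\psi_i(s))^\top dx_i.$$
The right side has absolute value at most $C\beta|s'-s|^2$. Since $|s'-s|\le\|x_i(s')-x_i(s)\|$, the extension theorem applies with $N=C\beta$.

Put $f_i=P_i+\varphi_i$. For small $\beta$, these costs are $\frac14$-strongly convex, and their gradients are $2$-Lipschitz and take the required values.

In the limit, $\bar x=(0,1)$, $x_{1,2}=\bar x\mp(0,J)$ and $\Gamma_1+\Gamma_2=0$. Hence
$$\nabla F(\bar x)=\tfrac12\sum_i\big(\nabla f_i(\bar x)-\nabla f_i(x_i)\big)=(0,-J/2)+O(\beta J).$$
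It follows that $cJ\le\|\bar x(\infty)-x^*\|\le CJ$. In particular $x^*=(0,1)+O(\beta\rho)$, so the initial point $(1,1+\beta)$ satisfies Assumption 3 once $M\ge2/\beta$.

*The error.* By (21),
$$4J\ge\beta\min\{\varepsilon,\rho\}-2\beta\rho^{3/2}.\tag{23}$$
If $\varepsilon\ge\rho$, this gives $J\ge c\rho$.

If $\varepsilon\le\rho$, then $d=\beta\ge\max\{|\dot m|,|\ddot m|\}$ on $[1,2]$, and $\dot m(1)=0\in\mathcal T$. Lemma 7 gives $h\ge\delta(\dot m)/4$ on that interval. In each of its $\omega/(2\pi)$ periods, $|\dot m|$ traverses $[0,\beta/\omega]$ with speed at most $\beta$. By (22),
$$J\ge c\,\omega\,\frac{\rho(\beta/\omega)^2}{\beta}\ge c\beta\rho^{3/2}.$$
Combining this with (23) yields $J\ge c(\rho^{3/2}+\varepsilon)$. This completes the proof of Theorem 3. ∎

## V. Conclusions

### A. Concluding Remarks

Log-quantized gradient tracking is not exact in general, but from a cold start and with a small step size it is more accurate than its quantizer. Threshold crossings remove the accumulated disagreement. Apart from a term proportional to the step size, the final error is at most of order $\rho$ times the distance that a coordinate travels after its last crossing. That distance is $O(\rho)$ for scalar and regular problems, and of order $\sqrt\rho$ in the worst case. Rounding the local descent direction removes this contribution.

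### B. Future Directions

Corollary 1 gives no rate in the sampling period. The sharp gap at a fixed period, where nodes can chatter across thresholds, remains open. Other questions are the best dependence of the constants on $n$, $p$ and the condition number, and the extension to networks that are only jointly connected.
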